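\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obs}{\mathbb{S}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\one}{\mathbf{1}}

\title{Learning High-dimensional Gaussians under Arbitrary Censoring}
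\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a $d$-dimensional Gaussian $\gauss(\mu^*,\Sigma^*)$, with both parameters unknown, when coordinates are \emph{missing not at random}. The missingness model $\obs(y)$, which returns the revealed coordinates of $y$, is an \emph{arbitrary} function that can be evaluated as a black box. We assume only that any fixed $m$ coordinates are revealed together with probability at least $\alpha$. A complete sample may never occur. Let $1/\kappa$ be the least eigenvalue of the correlation matrix. For constant $\alpha$, we show that the problem has a threshold at $m\approx\min\{d,\sqrt{\kappa d}\}$:
\begin{enumerate}[wide, labelindent=0pt]
\item[(i)] [\textbf{Above the threshold}] If $m\ge\min\{d,\poly(1/\alpha)\sqrt{\kappa d}\log d\}$, a polynomial-time algorithm learns the Gaussian to TV distance $\eps$ from $\poly(1/\alpha)\cdot\tilde O(d^2/\eps^2)$ samples. In $d$ and $\eps$ this is the rate for complete data, up to logarithms. The black box only has to be approximately correct, to an accuracy that does not depend on $d$.
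\item[(ii)] [\textbf{Below the threshold}] If $m\le c\min\{d,\sqrt{\kappa d}/\alpha\}$, there is a single known, deterministic missingness model under which two Gaussians at TV distance more than $0.95$ give identically distributed observations.
\end{enumerate}
\end{abstract}

\section{INTRODUCTION}

Entries of a data set often go missing because of the values they would have taken. An instrument saturates, a patient who feels worse skips a visit, or a filter suppresses some fields after inspecting the whole record. Such data are missing not at random (MNAR) \cite{Rub76}. Estimates that ignore the mechanism are biased, and collecting more samples does not reduce the bias.

The classical remedy is to model the mechanism and derive a correction for that particular model \cite{Hec79}. For \emph{all-or-nothing} censoring, in which a sample is either fully revealed or fully hidden, there is now a general solution. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} learn a high-dimensional Gaussian under any such rule, given only the ability to evaluate it. In high dimensions, however, it is common for every sample to lose a few coordinates, and then no complete samples are available.

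Bhattacharyya, Daskalakis, Gouleakis and Wang \cite{BDGW25} gave efficient algorithms for two models of this kind. In \emph{self-censoring}, each coordinate is hidden according to its own value. In \emph{linear thresholding}, each coordinate is hidden according to a halfspace. For the second model they estimate only the mean, assuming a known covariance and an always-observed anchoring set, and they leave unknown covariance open. Behind both results lies a general question:
\begin{quote}
\emph{If the mechanism is known but otherwise arbitrary, how much of the data must be visible for the Gaussian to be learnable, and can it then be learned efficiently?}
\end{quote}
We answer this question, up to a factor of $\log d$ when the observation probability is constant. The answer compares with earlier work as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Structured mechanisms} \cite{BDGW25}. We keep their assumption that small sets of coordinates are seen together with noticeable probability. Once these sets have size about $\sqrt d$, that assumption suffices by itself for well-conditioned Gaussians. Linearity, anchoring and knowledge of the covariance can all be dropped.
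\item \emph{Arbitrary known mechanisms} \cite{DGTZ18,KKT25}. One can discard all incomplete samples and treat the rest as truncated. If each coordinate is hidden with probability $\eta$, this is guaranteed to work only for $\eta=O(1/d)$. We tolerate $\eta=\tilde\Theta(1/\sqrt d)$, and we show that this is the limit.
\item \emph{Adversarial erasures} \cite{LPRT21}. If the mechanism is unknown, an error of order $\eta\sqrt d$ is unavoidable. We show that access to the mechanism removes this error completely when $\eta\sqrt d\log d$ is small, and can be useless when $\eta\sqrt d$ is large.
\end{itemize}

\subsection{OUR CONTRIBUTIONS}

A \emph{missingness model} is a measurable, possibly randomized, map $\obs:\R^d\to2^{[d]}$. To generate an observation, draw $y\sim P^*=\gauss(\mu^*,\Sigma^*)$ and output $(A,y_A)$ with $A=\obs(y)$. Observations with $A=\emptyset$ are reported too. An \emph{oracle} for $\obs$ returns $\obs(y)$ at a point $y$ of our choice.

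For $\Sigma\succ0$, let $\kappa(\Sigma)$ be the least $\kappa$ with $\diag(\Sigma)\preceq\kappa\Sigma$. It does not depend on the units of the coordinates, and $1\le\kappa(\Sigma)\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

\subsubsection{DISTRIBUTION LEARNING UNDER AN ARBITRARY MECHANISM}

Our only hypothesis on $\obs$ is Assumption 1.3 of \cite{BDGW25}, where $m$ is written $\beta d$.

\begin{assumption}\label{ass}
Every $H\subseteq[d]$ with $|H|\le m$ satisfies $\Pr_{y\sim P^*}[H\subseteq\obs(y)]\ge\alpha$.
\end{assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $m\in[d]$, $\alpha,\eps\in(0,1/2]$ and $\kappa=\kappa(\Sigma^*)$. Let $\obs$ be any missingness model that satisfies Assumption~\ref{ass} with
\[
m\ \ge\ \min\big\{d,\ \alpha^{-C}\sqrt{\kappa d}\,\log d\big\}.
\]
Given $m,\alpha,\eps$ and an oracle for $\obs$, Algorithm~\ref{alg:main} uses at most $\alpha^{-C}d^2(\eps^{-2}+\log d)\log^2(1/\eps)$ observations and oracle calls, and runs in time $\poly(d,1/\alpha,1/\eps)$. With probability at least $99\%$, its output satisfies
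\begin{equation}\label{eq:goal}
\|\Sigma^{*-1/2}(\hat\mu-\mu^*)\|\le\eps
\qquad\text{and}\qquad
\|I-\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}\|_F\le\eps,
\end{equation}
and hence $\tv(P^*,\gauss(\hat\mu,\hat\Sigma))=O(\eps)$. The same holds if the oracle implements a different model $\obs'$, provided that
\[
\zeta:=\E_{y\sim P^*}\tv\big(\obs(y),\obs'(y)\big)\le\alpha^C\eps^5 .
\]
\end{theorem}

For deterministic models, $\zeta$ is the probability that the two patterns differ. The condition on $m$ does not involve $\eps$, so the estimator is consistent. Its sample complexity does not involve $\kappa$, and $\Omega(d^2/\eps^2)$ samples are needed even without censoring \cite{DMR20}. To our knowledge, even identifiability was not known under these hypotheses when $m<d$.

By a union bound, the theorem applies with $\alpha=1/2$ whenever each coordinate is hidden with probability at most $c/(\sqrt{\kappa d}\log d)$, for a small constant $c$. For bounded $\kappa$, every sample may then lose on the order of $\sqrt d/\log d$ entries, chosen after looking at the sample.

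Applied to linear thresholding, the theorem resolves the unknown-covariance problem of \cite{BDGW25} in the range $\beta\ge\alpha^{-C}\sqrt{\kappa/d}\,\log d$. It does not cover smaller $\beta$, for which their mean estimator still applies.

If the mechanism is local, the dimension in the threshold can be replaced by the locality.

\begin{corollary}\label{cor:blocks}
Suppose $[d]$ is partitioned into known blocks of size at most $b$, and the pattern on each block is a function of the values in that block. Let $\kappa\ge\kappa(\Sigma^*)$ be known. If Assumption~\ref{ass} holds with $m\ge\min\{2b,\alpha^{-C}\sqrt{2\kappa b}\log(2b)\}$, then \eqref{eq:goal} can be achieved with probability $99\%$ using $\poly(d,\kappa,1/\alpha,1/\eps)$ samples, oracle calls and time.
\end{corollary}

The case $b=1$, $m=2$ is the self-censoring setting of \cite{BDGW25}.

\subsubsection{NON-IDENTIFIABILITY BELOW THE THRESHOLD}

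We write $P^\obs$ for the law of an observation when $y\sim P$.

\begin{theorem}\label{thm:lower}
For all $d\ge2$ and $\kappa\ge1$, there are Gaussians $P_\pm=\gauss(\pm\mu,\Sigma)$ with $\kappa(\Sigma)\le\kappa$ and a deterministic missingness model $\obs$ such that
\[
\tv(P_+,P_-)>0.95\qquad\text{and}\qquad P_+^\obs=P_-^\obs .
\]
Moreover, under each of $P_+$ and $P_-$:
\begin{enumerate}
\item[(i)] every coordinate is hidden with probability at most $1/d+5/\sqrt{\kappa d}$;
\item[(ii)] Assumption~\ref{ass} holds for all $\alpha\in(0,1/2]$ and $m\le c\min\{d,\sqrt{\kappa d}/\alpha\}$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

So the condition on $m$ in Theorem~\ref{thm:main} is optimal in both $d$ and $\kappa$ up to a factor of $\log d$, and a polynomial factor in $1/\alpha$ is necessary. For worst-case mechanisms, identifiability and efficient learning at the optimal rate begin at essentially the same point.

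\subsection{OUR TECHNIQUES}

\paragraph{Contrast with simulated data.}
The likelihood of an observation $(A,x)$ is an integral over $\{y:\obs(y)=A,\ y_A=x\}$. The algorithm of \cite{BDGW25} samples from this set using its convexity. With a black box we may be unable to find even one point in it, so we only run the mechanism forwards.

Let $e^{f^*}$ be the true density and $e^f$ our current guess, both relative to a reference Gaussian. The error $\ell=f^*-f$ is a quadratic polynomial. We pool real observations, labeled $\sigma=+1$, with observations simulated from the guess, labeled $\sigma=-1$. Both kinds pass through the same mechanism, so it cancels from Bayes' rule:
\begin{equation}\label{eq:tanh}
\E[\sigma\mid y,A]=\tanh(\ell(y)/2).
\end{equation}
If the full vectors were available, we could average $\sigma$ times the quadratic features of $y$, as in noise-contrastive estimation \cite{GH12}. In expectation, the inner product of this average with $\ell$ is the average of $\ell\tanh(\ell/2)\ge0$, so it points towards $f^*$.

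\paragraph{Imputation that does not see the labels.}
We fill in the hidden entries of the pooled data \emph{without looking at the labels}. The imputed values are biased. However, by \eqref{eq:tanh}, the error made in a row is multiplied in expectation by $\tanh(\ell/2)$, which vanishes as $f\to f^*$. Imputation error therefore changes the speed of convergence but not the limit. To reach any accuracy $\eps$, it is enough to reproduce every quadratic polynomial up to a small \emph{constant} relative error.

\paragraph{Finding the imputation.}
A greedy pruning step makes every coordinate missing in at most a $1/m$ fraction of the pooled rows. Even then, filling in means is too crude. For instance, split the coordinates of $\gauss(0,I)$ into $\sqrt d$ equal blocks and hide the positive entries of a random block. Filling in zeros shifts the second moment matrix by $\Theta(d^{1/4})$ in Frobenius norm.

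We instead solve a convex program. For each $i$, it asks that the completed rows in which $i$ was hidden have a small second moment in every direction. The true values are feasible. Any two feasible completions agree on all quadratics up to relative error about $\sqrt{\kappa d}\log d/m$, and this is where the threshold comes from.

\paragraph{Lower bound.}
Lower bounds for adversarial erasures couple two distributions and hide the coordinates that differ. This uses a different mechanism for each distribution, so it says nothing about a learner who knows the mechanism. We couple the positive and negative parts of $P_+-P_-$ instead. Their supports are disjoint, so one mechanism serves both. An extreme point argument then makes it deterministic.

\subsection{RELATED WORK}

\paragraph{Learning from truncated or censored samples.}
The closest works are \cite{BDGW25,DGTZ18}. Karatapanis, Kontonis and Tzamos \cite{KKT25} obtained polynomial dependence on the survival probability for truncation with an oracle. The case $m=d$ of Theorem~\ref{thm:main} is essentially covered by \cite{DGTZ18,KKT25}, which do not even need the number of hidden samples. Unknown truncation sets are treated in \cite{KTZ19,LMZ24,LSSW26}, again for all-or-nothing censoring.

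\paragraph{Learning from coarse data.}
An observation is a cell of a partition of $\R^d$, so our problem is one of learning from coarse data. For a known covariance and convex cells that preserve enough information, the mean can be estimated efficiently \cite{FKKT21,KMZZZ26}. For general cells, mean estimation is NP-hard \cite{FKKT21}. Our cells may have any shape in the hidden coordinates, and the covariance is unknown.

\paragraph{Learning under unknown missingness.}
The scale $\eta\approx1/\sqrt d$ appears for adversarial erasures in mean estimation \cite{LPRT21} and in linear regression \cite{DDKLP25}. The coupling in Lemma~\ref{lem:coupling} comes from these works. In the realizable contamination model \cite{MVB24,VPHK26,DKP26}, a fraction of the samples pass through an unknown mechanism. With partial missingness, high accuracy in that model takes exponentially many samples in $d$ \cite{CKK26}. Iterative imputation is used for robust mean estimation in \cite{HR21,MVB24,CKK26}. The constraints of our convex program are a per-coordinate form of the resilience conditions of robust statistics \cite{DKKLMS16,SCV18}. Our pruning step resembles the extraction of dense sources in \cite{GLMWZ16}.

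\paragraph{Estimation by simulation.}
Comparing real with simulated observations is the basis of the method of simulated moments \cite{McF89} and of AmbientGAN \cite{BPD18}. Uehara, Matsuda and Kim \cite{UMK20} combine noise-contrastive estimation with model-based imputation. These works do not give polynomial-time guarantees in our setting.

\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

Throughout, $X\lesssim Y$ means $X\le\alpha^{-a}Y$ for an absolute constant $a$ that does not depend on the constant $C$ of Theorem~\ref{thm:main}. Since $\alpha\le1/2$, this absorbs absolute constants. Put
\[
\gamma=\frac{\sqrt{\kappa d}\,\log d}{m}\ \text{ if } m<d,\qquad \gamma=0\ \text{ if } m=d.
\]
The hypothesis of Theorem~\ref{thm:main} gives $\gamma\le\alpha^C$. We choose $C$ last, so $\gamma$ is small enough to overcome any factor hidden by $\lesssim$. When $m<d$, it follows that $\kappa\le d$ and $m\ge16/\alpha$.

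Rows are indexed by $s\in[n]$ and coordinates by $i\in[d]$. For $w\in\R^n$, let $\|w\|_{n,p}=(\frac1n\sum_s|w_s|^p)^{1/p}$. We work with real arithmetic and exact Gaussian sampling. Convex programs are solved by the ellipsoid method \cite{GLS88}, and the proofs account for its finite accuracy.

\paragraph{Quadratic polynomials.}
Let $\cQ$ be the space of polynomials of degree at most two on $\R^d$, with the inner product of $L^2(\gauss(0,I))$. For $q(z)=a+b^\top z+\langle B,zz^\top-I\rangle$ with $B$ symmetric,
\[
\|q\|^2=a^2+\|b\|^2+2\|B\|_F^2,\qquad \|\nabla q\|^2:=\|b\|^2+4\|B\|_F^2\le2\|q\|^2 .
\]
The \emph{feature vector} $\Phi(z)\in\cQ$ is defined by $\langle\Phi(z),q\rangle=q(z)$ for all $q\in\cQ$. It satisfies $\|\Phi(z)\|^2=1+(d+\|z\|^4)/2$.

\paragraph{Frames.}
A \emph{frame} is a pair $(c,\Gamma)$ with $c\in\R^d$ and $\Gamma\succ0$. It defines coordinates $z=\Gamma^{-1/2}(y-c)$. Missingness always refers to the original coordinates $y$. Suppose a Gaussian has law $\gauss(\mu,\Sigma)$ in the coordinates $z$, and let $R\ge2$. We call it \emph{$R$-bounded} if $\|\mu\|\le R$ and $I/R\preceq\Sigma\preceq RI$. We call it \emph{$R$-close} if, in addition, $\|\Sigma-I\|_F\le R$.

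\begin{fact}\label{fact:norms}
Let $q\in\cQ$. Under an $R$-bounded Gaussian, $\Var q(z)\le R^{O(1)}\|\nabla q\|^2$. Under an $R$-close Gaussian, $R^{-O(1)}\|q\|^2\le\E q(z)^2\le R^{O(1)}\|q\|^2$.
\end{fact}

The next lemma collects the concentration bounds that we need.

\begin{lemma}\label{lem:typical}
There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/2]$ and $n\ge C_0d^2\log d/(\alpha^2\delta)$, and fix $\ell\in\cQ$. If $y_1,\dots,y_n$ are drawn independently from a nondegenerate $P=\gauss(\mu,\Sigma)$, then with probability at least $1-\delta$:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{s\in J}(v^\top(y_s-\mu))^2\le C_0\frac nm\log d\cdot v^\top\Sigma v$ for all $v\in\R^d$ and all $J\subseteq[n]$ with $|J|\le n/m$;
\item $\sum_{s\in J}(y_{si}-\mu_i)^4\le C_0\frac nm\log^2d\cdot\Sigma_{ii}^2$ for all $i$ and all such $J$;
\item $\frac1n\sum_sq(y_s)^2\le C_0\E_Pq^2$ for all $q\in\cQ$;
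\item $\frac1n\sum_s\ell(y_s)^4\le C_0(\E_P\ell^2)^2$;
\item for all $q\in\cQ$, at most $\alpha n/16$ indices $s$ have $|q(y_s)|<\alpha^2(\E_Pq^2)^{1/2}/C_0$.
\end{enumerate}
\end{lemma}

\section{DISTRIBUTION LEARNING UNDER ARBITRARY MISSINGNESS}\label{sec:upper}

This section describes the algorithm and states the lemmas behind Theorem~\ref{thm:main}, whose hypotheses are assumed throughout. The proofs are in Appendix~\ref{app:upper}.

\paragraph{General outline.}
\begin{itemize}[leftmargin=*]
\item \texttt{Prune} and \texttt{Impute} turn a batch of observations into complete rows that nearly preserve every quadratic polynomial.
\item \texttt{Initialize} uses them to find a frame in which $P^*$ is $\alpha^{-O(1)}$-close.
\item \texttt{SampleDirection} applies them to a pool of real and simulated observations, and returns a direction that points towards the truth.
\item \texttt{ContrastDescent} follows these directions inside a convex set and converges geometrically.
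\end{itemize}
The parameters $R_0,R_1,R_2,R_3,1/\lambda$ below are powers of $1/\alpha$ with absolute exponents. They are fixed in this order by the proofs.

\subsection{PRUNING AND IMPUTATION}

A \emph{batch} consists of $n$ independent rows $(y_s,A_s)$, where $n$ is as in Lemma~\ref{lem:typical}. With probability at least $1/2$ a row is \emph{real}, meaning that $y_s\sim P^*$ and $A_s=\obs(y_s)$. Otherwise it is \emph{simulated}: $y_s$ is drawn from a second Gaussian and $A_s$ comes from the oracle. In the analysis, we view the rows of each kind as a subset of $n$ independent draws from the corresponding Gaussian.

We call a batch \emph{typical} if these sets of draws satisfy (a)--(e) of Lemma~\ref{lem:typical} and
\begin{enumerate}
\item[(f)] for every $H\subseteq[d]$ with $|H|\le m$, at least $\alpha n/4$ real rows have $H\subseteq A_s$.
\end{enumerate}
By Assumption~\ref{ass} and a Chernoff bound, (f) fails with probability at most $2^de^{-\alpha n/16}\le\delta$. So a batch is typical with probability at least $1-3\delta$. Nothing is assumed about the patterns of the simulated rows. This matters, because the mechanism may hide almost everything when it is run on a wrong guess.

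For a set $\cI$ of retained rows, write $J_i=\{s\in\cI:i\notin A_s\}$.

\begin{algorithm}[htbp]
\KwIn{Patterns $A_1,\dots,A_n$}
\lIf{$m=d$}{\Return $\cI=\{s:A_s=[d]\}$}
$\cI\gets[n]$\;
\lWhile{some $i$ has $|J_i|>n/m$}{$\cI\gets\cI\setminus J_i$ for the least such $i$}
Remove from $\cI$ all rows with more than $k=8d/(\alpha m)$ hidden coordinates\;
\Return $\cI$
\caption{[\texttt{Prune}] Selecting rows in which every coordinate is rarely hidden.}\label{alg:prune}
\end{algorithm}

\begin{lemma}[Pruning]\label{lem:prune}
For a typical batch, $\cI$ contains at least $\alpha n/8$ real rows. Each $J_i$ has size at most $n/m$, and each row in $\cI$ has at most $k$ hidden coordinates.
\end{lemma}

The routine $\texttt{Impute}(c,\Gamma,R)$ completes each row $s\in\cI$ to a vector $\hat y_s$ that agrees with $y_s$ on $A_s$. Let $\hat z_s=\Gamma^{-1/2}(\hat y_s-c)$, and let $\Lambda=C_1R^2\log d$ for a large absolute constant $C_1$. The routine returns a solution of the convex constraints
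\begin{equation}\label{eq:program}
\sum_{s\in J_i}\binom{1}{\hat z_s}\binom{1}{\hat z_s}^{\!\top}\preceq\frac{\Lambda n}{m}\,I_{d+1},
\qquad
\sum_{s\in J_i}\frac{(\hat y_{si}-c_i)^4}{\Gamma_{ii}^2}\le\frac{\Lambda^2n}{m}
\qquad\text{for all }i\in[d].
\end{equation}
It is deterministic and reads only the patterns and the revealed entries. If it finds no solution within its polynomial time budget, the algorithm aborts.

\begin{lemma}[Imputation]\label{lem:impute}
Suppose the batch is typical and its Gaussians are $R$-bounded in the frame $(c,\Gamma)$, with $R\lesssim1$. Then \texttt{Impute} finds a solution of \eqref{eq:program} in polynomial time. Every solution satisfies
\begin{align}
\frac1n\sum_{s\in\cI}|w_s|\,|q(\hat z_s)-q(z_s)|&\lesssim\gamma\,\|w\|_{n,4}\,\|\nabla q\|\qquad\text{for all }w\in\R^n,\ q\in\cQ,\label{eq:impute}\\
\frac1n\sum_{s\in\cI}\|\Phi(\hat z_s)\|^2&\lesssim d^2.\label{eq:features}
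\end{align}
\end{lemma}

\subsection{ALGORITHM}

\paragraph{Initialization.}
Filling in column means determines $\Sigma^*$ up to a factor $\alpha^{-O(1)}$ in every direction. That is enough to set up \eqref{eq:program}, which then gives a dimension-free error in Frobenius norm.

\begin{algorithm}[htbp]
Draw $n$ real observations and compute $\cI$ with \texttt{Prune}\;
$c_i\gets$ the average of $y_{si}$ over $s\in\cI\setminus J_i$, for each $i$\;
$\tilde y_s\gets y_s$ with each hidden entry $y_{si}$ replaced by $c_i$\;
$\Gamma_0\gets\frac1n\sum_{s\in\cI}(\tilde y_s-c)(\tilde y_s-c)^\top$\;
$(\hat z_s)_{s\in\cI}\gets\texttt{Impute}(c,\Gamma_0,R_0)$\;
$M\gets\frac1{|\cI|}\sum_{s\in\cI}\hat z_s\hat z_s^\top$, with its eigenvalues clipped to $[1/R_0,R_0]$\;
\Return the frame $(c,\Gamma)$, where $\Gamma=\Gamma_0^{1/2}M\Gamma_0^{1/2}$
\caption{[\texttt{Initialize}] Finding a frame.}\label{alg:init}
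\end{algorithm}

\begin{lemma}[Initialization]\label{lem:init}
If the batch drawn by \texttt{Initialize} is typical, then $P^*$ is $R_1$-close in the frame $(c,\Gamma)$, with $R_1\lesssim1$.
\end{lemma}

\paragraph{Projection set.}
From now on we work in this frame. For $f\in\cQ$, let $Z_f=\E_{z\sim\gauss(0,I)}e^{f(z)}$. When $Z_f$ is finite, let $P_f$ be the Gaussian with density $e^f/Z_f$ relative to $\gauss(0,I)$. Let $f^*$ be the log-density of $P^*$ relative to $\gauss(0,I)$, so that $Z_{f^*}=1$. We relax the normalization to an inequality, which makes the following set convex:
\[
\cK=\big\{f\in\cQ:\ \|f\|\le R_2,\quad\nabla^2f\preceq(1-1/R_2)I,\quad Z_f\le1\big\}.
\]

\begin{lemma}[Projection set]\label{lem:K}
Suppose $P^*$ is $R_1$-close. For suitable $R_2,R_3\lesssim1$, the set $\cK$ contains $0$ and $f^*$, and $P_f$ is $R_3$-close for every $f\in\cK$. The parameters of $P_f$ make both errors in \eqref{eq:goal} $\lesssim\|f-f^*\|$. A point of $\cK$ within any inverse-polynomial distance of the projection $\Pi_\cK(g)$ can be computed in polynomial time.
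\end{lemma}

\begin{algorithm}[htbp]
\KwIn{$f\in\cK$}
\For{$s\gets1$ \KwTo $n$}{
With probability $1/(1+Z_f)$, set $\sigma_s=+1$ and let row $s$ be a real observation\;
Otherwise set $\sigma_s=-1$, draw $z_s\sim P_f$, get $A_s$ from the oracle at $y_s=c+\Gamma^{1/2}z_s$, and erase the entries of $y_s$ outside $A_s$\;
}
Without using the labels, compute $\cI$ with \texttt{Prune} and $(\hat z_s)_{s\in\cI}$ with $\texttt{Impute}(c,\Gamma,R_3)$\;
\Return $G=\frac1n\sum_{s\in\cI}\sigma_s\Phi(\hat z_s)$
\caption{[\texttt{SampleDirection}] Contrasting real and simulated observations.}\label{alg:dir}
\end{algorithm}

\begin{algorithm}[htbp]
$(c,\Gamma)\gets\texttt{Initialize}$, and $f_0\gets0$\;
\lFor{$t\gets1$ \KwTo $T$}{$f_t\gets\Pi_\cK\big(f_{t-1}+\lambda^3\cdot\texttt{SampleDirection}(f_{t-1})\big)$}
\Return the mean and covariance of $P_{f_T}$ in the original coordinates
\caption{[\texttt{ContrastDescent}] Recovering the mean and covariance.}\label{alg:main}
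\end{algorithm}

\subsection{ANALYSIS OF \texttt{ContrastDescent}}

The following lemma plays the roles of strong convexity, smoothness and bounded variance in an analysis of projected SGD.

\begin{lemma}[One step]\label{lem:step}
Suppose $P^*$ is $R_1$-close. There is $\lambda\in(0,1)$ with $1/\lambda\lesssim1$ such that the following holds for each $f\in\cK$ and $\ell=f^*-f$. With probability at least $1-5\delta$, \texttt{SampleDirection}$(f)$ returns $G=\bar G+\xi$, where
\[
\langle\bar G,\ell\rangle\ge\lambda\|\ell\|^2,\qquad
\|\bar G\|\le\frac{\|\ell\|}{\lambda},\qquad
\|\xi\|\lesssim\frac{d}{\sqrt{n\delta}}+\Big(\frac\zeta\delta\Big)^{1/4}.
\]
\end{lemma}

The bound on $\xi$ has no term in $\gamma$, because the imputation error is absorbed into $\bar G$. Each step multiplies $\|\ell\|$ by at most $1-\lambda^4/2$, up to the noise $\xi$. So $T\lesssim\log(1/\eps)$ steps suffice, and Theorem~\ref{thm:main} follows. The values of $T$, $\delta$ and $n$ are set in Appendix~\ref{app:upper}.

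\section{NON-IDENTIFIABILITY UNDER A KNOWN MECHANISM}\label{sec:lower}

Let $\one$ be the all-ones vector. The Gaussians of Theorem~\ref{thm:lower} are given by
\begin{equation}\label{eq:hard}
r=\sqrt{d/\kappa},\qquad\mu=\frac{2r}{d}\one,\qquad\Sigma=I-\Big(1-\frac1\kappa\Big)\frac{\one\one^\top}{d}.
\end{equation}
They differ only in the law of the sum $X=\one^\top y$, which is $\gauss(\pm2r,r^2)$. Given $X=a$, both have the conditional law
\[
D_a=\gauss\big(\tfrac ad\one,\ I-\tfrac1d\one\one^\top\big).
\]
The mechanism has to conceal the sign of $X$. The next lemma shows that about $|X|$ hidden coordinates are enough. It is the coordinate-by-coordinate coupling used for adversarial erasures in \cite{LPRT21,DDKLP25}, and we include its short proof.

\begin{lemma}[Coupling]\label{lem:coupling}
For $a>0$ there is a coupling $(y,y')$ of $D_a$ and $D_{-a}$, measurable in $a$, with $\Pr[y_i\ne y_i']\le(1+2a)/d$ for every $i$.
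\end{lemma}

This leads to a randomized mechanism. The randomness can then be removed.

\begin{lemma}[Derandomization]\label{lem:purify}
Let $P_+$ and $P_-$ have densities that differ almost everywhere. Suppose a randomized model $\obs_0$ never reveals all coordinates and satisfies $P_+^{\obs_0}=P_-^{\obs_0}$. Then some deterministic model $\obs$ satisfies $P_+^\obs=P_-^\obs$ and gives each pattern the same probability as $\obs_0$ does.
\end{lemma}

Both lemmas and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}.

\section{DISCUSSION AND FUTURE WORK}

For constant $\alpha$, Theorems~\ref{thm:main} and \ref{thm:lower} locate the threshold for arbitrary mechanisms within a factor of $\log d$. The logarithm comes from the Gaussian tails in Lemma~\ref{lem:typical}(a) and (b), and we do not know whether it is needed. The two theorems also differ in the power of $1/\alpha$, which we have not optimized. Below the threshold, any positive result must use some structure of the mechanism, as Corollary~\ref{cor:blocks} does.

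The identity \eqref{eq:tanh} and the use of imputation without labels are not specific to Gaussians. Carrying the method over to other exponential families calls for an analogue of Lemma~\ref{lem:impute}. For sufficient statistics of degree three or more, the natural analogue of \eqref{eq:program} is no longer convex.

\begin{thebibliography}{99}\small
\bibitem{BDGW25} A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.
\bibitem{BPD18} A. Bora, E. Price, A. Dimakis. AmbientGAN: Generative models from lossy measurements. ICLR, 2018.
\bibitem{CKK26} C. Caramanis, A. Kalavasis, A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.
\bibitem{CW01} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 2001.
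\bibitem{DGTZ18} C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS, 2018.
\bibitem{DMR20} L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. Electron. J. Stat. 14, 2020.
\bibitem{DDKLP25} I. Diakonikolas, J. Diakonikolas, D. Kane, J. Lee, T. Pittas. Linear regression under missing or corrupted coordinates. Preprint, 2025.
\bibitem{DKKLMS16} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
\bibitem{DKP26} I. Diakonikolas, D. Kane, T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.
\bibitem{FKKT21} D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. COLT, 2021.
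\bibitem{GLMWZ16} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput. 45, 2016.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GH12} M. Gutmann, A. Hyv\"arinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. JMLR 13, 2012.
\bibitem{GKRS91} S. Gutmann, J. Kemperman, J. Reeds, L. Shepp. Existence of probability measures with given marginals. Ann. Probab. 19, 1991.
\bibitem{Hec79} J. Heckman. Sample selection bias as a specification error. Econometrica 47, 1979.
\bibitem{HR21} L. Hu, O. Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. AISTATS, 2021.
\bibitem{KMZZZ26} A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, Z. Zhu. Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341, 2026.
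\bibitem{KKT25} K. Karatapanis, V. Kontonis, C. Tzamos. Oracle efficient truncated statistics. ICLR, 2025.
\bibitem{KTZ19} V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS, 2019.
\bibitem{LMZ24} J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS, 2024.
\bibitem{Lin66} J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. J. Math. Mech. 15, 1966.
\bibitem{LSSW26} H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.
\bibitem{LPRT21} Z. Liu, J. Park, T. Rekatsinas, C. Tzamos. On robust mean estimation under coordinate-level corruption. ICML, 2021.
\bibitem{MVB24} T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
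\bibitem{McF89} D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. Econometrica 57, 1989.
\bibitem{Rub76} D. Rubin. Inference and missing data. Biometrika 63, 1976.
\bibitem{SCV18} J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
\bibitem{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{UMK20} M. Uehara, T. Matsuda, J. K. Kim. Imputation estimators for unnormalized models with missing data. AISTATS, 2020.
\bibitem{VPHK26} K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.
\end{thebibliography}

\appendix

\section{DEFERRED PROOFS FROM SECTION \ref{sec:prelim}}

\begin{proof}[Proof of Fact~\ref{fact:norms}]
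Under $\gauss(\mu,\Sigma)$,
\[
\E q=a+b^\top\mu+\langle B,\Sigma-I+\mu\mu^\top\rangle,\qquad
\Var q=\|\Sigma^{1/2}(b+2B\mu)\|^2+2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2 .
\]
For an $R$-bounded Gaussian, $\|2B\mu\|\le2R\|B\|_F$, so $\Var q$ is within a factor $R^{O(1)}$ of $\|b\|^2+\|B\|_F^2$. For an $R$-close Gaussian we also have $|\E q-a|\le R^{O(1)}(\|b\|+\|B\|_F)$. Both bounds on $\E q^2=(\E q)^2+\Var q$ follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
We show that each item fails with probability at most $\delta/5$ when $C_0$ is large. All items other than (b) are affine invariant, so for them we take $P=\gauss(0,I)$.

(a) Let $j=\lceil n/m\rceil$, so that $d\le j\le2n/m$. A $j\times d$ standard Gaussian matrix has operator norm above $\sqrt j+\sqrt d+t$ with probability at most $e^{-t^2/2}$. There are at most $(en/j)^j\le(ed)^j$ sets of $j$ rows. Take $t^2=4j\log(ed)$. Except with probability $e^{-j}\le\delta/5$, all of these submatrices have squared norm $O(j\log d)$.

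(b) Let $g$ be a standard normal variable. Choose $1\le\theta=O(\sqrt{\log d})$ with $\E[g^81_{|g|>\theta}]\le1/d$. Then $g^41_{|g|>\theta}$ has mean and variance at most $1/d$. By Chebyshev's inequality, a sum of $n$ independent copies exceeds $2n/d$ with probability at most $d/n$. Apply this to each of the $d$ standardized coordinates. Except with probability $d^2/n$, every sum in (b) is at most $(\theta^4n/m+2n/d)\Sigma_{ii}^2$.

(c) We have $\E\Phi(y)\Phi(y)^\top=I_D$, where $D=\dim\cQ\le(d+1)^2$. Except with probability $\delta/10$, all $s$ satisfy $\|y_s\|^2\le2d+3\log(10n/\delta)$, and hence $\|\Phi(y_s)\|^2\le\rho$ for some $\rho=O(d^2+\log^2n)$.

The matrix Chernoff bound \cite{Tro12} states the following. If $X_s$ are independent positive semidefinite $D\times D$ matrices with $\|X_s\|\le\rho$ and $\|\sum_s\E X_s\|\le n$, then $\Pr[\|\sum_sX_s\|\ge tn]\le D(e/t)^{tn/\rho}$ for $t\ge e$. Apply it with $t=6$ and $X_s=\Phi(y_s)\Phi(y_s)^\top1_{\|\Phi(y_s)\|^2\le\rho}$. The failure probability is at most $\delta/10$, because our bound on $n$ gives $n/\rho\ge\log(10D/\delta)$.

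(d) Gaussian hypercontractivity gives $(\E|\ell|^p)^{1/p}\le(p-1)(\E\ell^2)^{1/2}$ for $p\ge2$. Use $p=4$ and $p=8$ in Chebyshev's inequality. The failure probability is $O(1/n)$.

(e) The Carbery--Wright inequality \cite{CW01} gives $\Pr[|q|<t(\E q^2)^{1/2}]=O(\sqrt t)$ for all $q\in\cQ$. So each set in (e) has probability at most $\alpha/32$. Each is an intersection of two halfspaces in the features $\Phi$, so these sets form a class of VC dimension $O(d^2)$. For such a class, $O((d^2+\log(1/\delta))/\alpha^2)$ samples estimate all probabilities to within $\alpha/32$, except with probability $\delta/5$.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION \ref{sec:upper}}\label{app:upper}

When $m=d$, the retained rows are complete. Nothing is then filled in, and every bound below on the effect of filled-in entries holds trivially with $\gamma=0$. In proving those bounds we may therefore assume $m<d$.

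\begin{proof}[Proof of Lemma~\ref{lem:prune}]
For $m=d$, apply (f) with $H=[d]$. Otherwise, each pass of the loop removes more than $n/m$ rows, so there are fewer than $m$ passes. Let $H$ be the set of coordinates chosen in these passes. The rows that survive the loop are exactly those with $H\subseteq A_s$. By (f), they include at least $\alpha n/4$ real rows. They have at most $dn/m$ hidden entries in total, so the last step removes at most $dn/(mk)=\alpha n/8$ of them. The other two claims hold by construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:impute}]
Let $V=\Gamma^{-1/2}\diag(\Gamma)^{1/2}$, so that $\|V\|^2=\kappa(\Gamma)$. Since $P^*$ is $R$-bounded, $\Gamma/R\preceq\Sigma^*\preceq R\Gamma$, and hence $\|V\|^2\le R^2\kappa$. Define $e_s\in\R^d$ by $e_{si}=(\hat y_{si}-y_{si})/\sqrt{\Gamma_{ii}}$. Then $\hat z_s-z_s=Ve_s$, and $e_s$ is supported on the at most $k$ hidden coordinates of row $s$.

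\emph{Feasibility.} Consider the rows of $J_i$ drawn from one of the Gaussians, and let $\gauss(\mu,\Sigma)$ be its law in the frame. For a unit vector $(u_0,u)\in\R^{d+1}$,
\[
(u_0+u^\top z_s)^2\le2(1+R^2)+2(u^\top(z_s-\mu))^2 .
\]
By (a), the sum of this over those rows is $O(R^2\log d)\,n/m$. The variable $(y_i-c_i)/\sqrt{\Gamma_{ii}}$ is the inner product of $z$ with a unit vector, so its mean is at most $R$ in absolute value and its variance is at most $R$. By (b), the sum of its fourth powers over those rows is $O(R^4\log^2d)\,n/m$.

Adding the contributions of the two Gaussians, the true rows satisfy \eqref{eq:program} with $\Lambda/2$ in place of $\Lambda$, provided $C_1$ is large. Recall that $\|V\|^2\lesssim\kappa\le d$. In the variables $(\hat y_{si}-c_i)/\sqrt{\Gamma_{ii}}$, the feasible set therefore contains a ball of inverse-polynomial radius. By the second constraint, it lies in a ball of polynomial radius. So the ellipsoid method finds a feasible point in polynomial time.

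\emph{Proof of \eqref{eq:impute}.} The true and the imputed rows both satisfy the second constraint. By Cauchy--Schwarz within each row, followed by the triangle inequality in $\ell_4$,
\begin{equation}\label{eq:e4}
\frac1n\sum_{s\in\cI}\|e_s\|^4\le\frac kn\sum_i\sum_{s\in J_i}e_{si}^4\le\frac{16kd\Lambda^2}{m}.
\end{equation}
Let $x_s=\binom{1}{(z_s+\hat z_s)/2}$. The increment of a quadratic is given exactly by its gradient at the midpoint, so
\[
q(\hat z_s)-q(z_s)=(Ve_s)^\top[\,b\ \ 2B\,]\,x_s=\sum_{i\notin A_s}e_{si}\,u_i^\top x_s .
\]
Here $u_i^\top$ is the $i$th row of $V^\top[\,b\ \ 2B\,]$, and $\sum_i\|u_i\|^2\le\|V\|^2\|\nabla q\|^2$. Thus $|q(\hat z_s)-q(z_s)|\le\|e_s\|\rho_s$, where $\rho_s^2=\sum_{i\notin A_s}(u_i^\top x_s)^2$. By convexity, the midpoints satisfy the first constraint of \eqref{eq:program}. Exchanging the order of summation gives
\begin{equation}\label{eq:rho}
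\frac1n\sum_{s\in\cI}\rho_s^2=\frac1n\sum_i\sum_{s\in J_i}(u_i^\top x_s)^2\le\frac\Lambda m\,R^2\kappa\,\|\nabla q\|^2 .
\end{equation}
Apply H\"older's inequality with exponents $4,4,2$, and use \eqref{eq:e4}, \eqref{eq:rho} and $k=8d/(\alpha m)$. The left side of \eqref{eq:impute} is at most
\[
\|w\|_{n,4}\Big(\frac{16kd\Lambda^2}{m}\Big)^{1/4}\Big(\frac{\Lambda R^2\kappa}{m}\Big)^{1/2}\|\nabla q\|
=2R\Big(\frac8\alpha\Big)^{1/4}\frac{\Lambda\sqrt{\kappa d}}{m}\,\|w\|_{n,4}\|\nabla q\|
\lesssim\gamma\|w\|_{n,4}\|\nabla q\| .
\]

\emph{Proof of \eqref{eq:features}.} Item (c) with $q(z)=\|z\|^2$ gives $\frac1n\sum_s\|z_s\|^4\lesssim d^2$. By \eqref{eq:e4},
\[
\frac1n\sum_{s\in\cI}\|Ve_s\|^4\lesssim\frac{\kappa^2d^2\log^2d}{m^2}=\gamma^2\kappa d\le d^2 .
\]
Hence $\frac1n\sum_{s\in\cI}\|\hat z_s\|^4\lesssim d^2$, and the formula for $\|\Phi\|^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
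\emph{The first frame.} By Lemma~\ref{lem:prune}, $|\cI|\ge\alpha n/8$ and $|\cI\setminus J_i|\ge\alpha n/16$. Jensen's inequality and (c) give $(c_i-\mu_i^*)^2\lesssim\Sigma^*_{ii}$. Together with (a), this yields
\[
\sum_{s\in J_i}(y_{si}-c_i)^2\lesssim\frac nm\log d\cdot\Sigma^*_{ii}.
\]
Let $v$ be any vector with $v^\top\Sigma^*v=1$, so that $\sum_iv_i^2\Sigma^*_{ii}\le\kappa$. By Cauchy--Schwarz within each row,
\begin{equation}\label{eq:lin}
\frac1n\sum_{s\in\cI}\big(v^\top(\tilde y_s-y_s)\big)^2\le\frac kn\sum_iv_i^2\sum_{s\in J_i}(y_{si}-c_i)^2\lesssim\frac{\kappa d\log d}{m^2}\lesssim\gamma^2 .
\end{equation}
The vector $c$ is the average of $\tilde y_s$ over $\cI$. So \eqref{eq:lin} and (c) give $|v^\top(c-\mu^*)|\lesssim1$.

It follows that $q(y)=v^\top(y-c)$ satisfies $1\le\E_{P^*}q^2\lesssim1$. By (e), at least $\alpha n/16$ rows of $\cI$ have $|q(y_s)|\ge\alpha^2/C_0$. Using (c) for the upper bound, we get $1\lesssim\frac1n\sum_{s\in\cI}q(y_s)^2\lesssim1$. Since $\gamma$ is small, \eqref{eq:lin} and the triangle inequality give the same two bounds for $\frac1n\sum_{s\in\cI}q(\tilde y_s)^2=v^\top\Gamma_0v$. As $v$ was arbitrary, $P^*$ is $R_0$-bounded in the frame $(c,\Gamma_0)$ for some $R_0\lesssim1$.

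\emph{The second frame.} Let $\gauss(\mu,\Sigma)$ be the law of $P^*$ in the first frame, and let $\tilde M$ be the matrix $M$ before clipping. Take $q(z)=z^\top Bz$, with $B$ symmetric and $\|B\|_F=1$. Then
\[
|\langle B,\tilde M-\Sigma-\mu\mu^\top\rangle|\le\frac1{|\cI|}\sum_{s\in\cI}|q(\hat z_s)-q(z_s)|+\frac1{|\cI|}\sum_{s\in\cI}\big|q(z_s)-\mathbb{E}_{P^*}q\big|\lesssim\gamma+\sqrt{\Var_{P^*}q}\lesssim1 .
\]
Here we used \eqref{eq:impute} with $w\equiv1$, item (c) for $q-\E_{P^*}q$, and Fact~\ref{fact:norms}. Since $\|\mu\|\le R_0$, we obtain $\|\tilde M-\Sigma\|_F\lesssim1$.

Clipping is the Frobenius projection onto a convex set that contains $\Sigma$, so $\|M-\Sigma\|_F\lesssim1$ as well. Up to a rotation, the law of $P^*$ in the frame $(c,\Gamma)$ is $\gauss(M^{-1/2}\mu,M^{-1/2}\Sigma M^{-1/2})$. This Gaussian is $R_0^2$-bounded, and
\[
\|M^{-1/2}\Sigma M^{-1/2}-I\|_F\le R_0\|\Sigma-M\|_F\lesssim1 .\qedhere
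\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
Let $f$ have coefficients $(a,b,B)$, and suppose $\Theta=I-2B\succ0$. Then
\begin{equation}\label{eq:Z}
P_f=\gauss(\Theta^{-1}b,\Theta^{-1}),\qquad\log Z_f=a-\tr B-\tfrac12\log\det\Theta+\tfrac12b^\top\Theta^{-1}b .
\end{equation}
Let $\gauss(\mu,\Sigma)$ be the law of $P^*$ in the frame. For $f^*$ we have $\Theta^*=\Sigma^{-1}$ and $b^*=\Theta^*\mu$, so $\|I-\Theta^*\|_F$ and $\|b^*\|$ are at most $R_1^2$. If $\theta_1,\dots,\theta_d$ are the eigenvalues of $\Theta^*$, then $Z_{f^*}=1$ gives
\[
-2a^*=\sum_j(\theta_j-1-\log\theta_j)+\mu^\top\Theta^*\mu .
\]
Since $0\le\theta-1-\log\theta\le(\theta-1)^2/\theta$, we get $|a^*|\lesssim1$. So $f^*\in\cK$ for some $2\le R_2\lesssim1$. Clearly $0\in\cK$.

For $f\in\cK$ we have $\Theta\succeq I/R_2$, $\|\Theta-I\|_F\le\sqrt2R_2$ and $\|b\|\le R_2$. By \eqref{eq:Z}, $P_f$ is $R_3$-close with $R_3=R_2^{O(1)}$. The identities
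\[
\Theta^{-1}-\Sigma=\Theta^{-1}(\Theta^*-\Theta)\Sigma,\qquad\Theta^{-1}b-\mu=\Theta^{-1}(b-b^*)+(\Theta^{-1}-\Sigma)b^*
\]
show that both errors in \eqref{eq:goal} are $\lesssim\|f-f^*\|$ in the frame. These errors are affine invariant.

Finally, \eqref{eq:Z} gives $\log Z_f\le a+2\|B\|_F^2+\|b\|^2$ when $\|B\|_F\le1/4$. So $\cK$ contains the ball of radius $1/4$ around the constant $-1$. It is convex, it lies in a ball of radius $R_2$, and membership can be tested using \eqref{eq:Z}. The ellipsoid method therefore finds $f\in\cK$ that minimizes $\|f-g\|^2$ to within $\tau^2$, for any inverse-polynomial $\tau$. This gives $\|f-\Pi_\cK(g)\|\le\tau$, because $\|f-\Pi_\cK(g)\|^2\le\|f-g\|^2-\|\Pi_\cK(g)-g\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{The labels.} Let $\pi(A\mid z)$ and $\pi'(A\mid z)$ be the probabilities of pattern $A$ under $\obs$ and under the oracle. Relative to $\gauss(0,I)$ times counting measure, $(z_s,A_s,\sigma_s)$ has density $e^{f^*}\pi/(1+Z_f)$ on $\sigma=+1$ and $e^f\pi'/(1+Z_f)$ on $\sigma=-1$. Condition on all the pairs $(z_s,A_s)$, including the hidden values. The labels are then independent, with means $\psi_s'=\psi'(z_s,A_s)$, where
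\[
\psi'=\frac{e^{f^*}\pi-e^f\pi'}{e^{f^*}\pi+e^f\pi'} .
\]
Let $\psi=\tanh(\ell/2)$ and $\psi_s=\psi(z_s)$. Since $(1-\psi)e^{f^*}=(1+\psi)e^f$,
\[
(\psi'-\psi)(e^{f^*}\pi+e^f\pi')=(1-\psi)e^{f^*}(\pi-\pi').
\]
Integrating the absolute value gives $\E|\psi_s'-\psi_s|\le4\zeta$, and so $\E|\psi_s'-\psi_s|^4\le32\zeta$. For an exact oracle this is \eqref{eq:tanh}.

For $w\in\R^n$, write $G[w]=\frac1n\sum_{s\in\cI}w_s\Phi(\hat z_s)$. The output is $G[\sigma]$. We split it as
\[
\bar G=G[\psi],\qquad\xi=G[\sigma-\psi']+G[\psi'-\psi].
\]

\emph{The signal.} With probability at least $1-3\delta$ the batch is typical, where (d) refers to $\ell=f^*-f$. Assume that it is. Both Gaussians are $R_3$-close, so Lemma~\ref{lem:impute} applies. By (c) and Fact~\ref{fact:norms}, $\frac1n\sum_sq(z_s)^2\lesssim\|q\|^2$ for all $q\in\cQ$. Combining this with Cauchy--Schwarz and \eqref{eq:impute},
\[
|\langle G[w],q\rangle|=\Big|\frac1n\sum_{s\in\cI}w_sq(\hat z_s)\Big|\lesssim\|w\|_{n,2}\|q\|+\gamma\|w\|_{n,4}\|q\| .
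\]
Therefore
\begin{equation}\label{eq:Gw}
\|G[w]\|\lesssim\|w\|_{n,4}\qquad\text{for all }w\in\R^n.
\end{equation}
Since $|\psi|\le|\ell|/2$, item (d) and Fact~\ref{fact:norms} give $\|\psi\|_{n,4}\lesssim\|\ell\|$. Thus $\|\bar G\|\lesssim\|\ell\|$. Also, \eqref{eq:impute} with $w=\psi$ and $q=\ell$ gives
\begin{equation}\label{eq:err}
\Big|\langle\bar G,\ell\rangle-\frac1n\sum_{s\in\cI}\ell(z_s)\tanh\frac{\ell(z_s)}2\Big|\lesssim\gamma\|\ell\|^2 .
\end{equation}

Every term of the sum is nonnegative, and $x\tanh(x/2)\ge x^2/(2+|x|)$. Let $\theta=\alpha^2(\E_{P^*}\ell^2)^{1/2}/C_0$. By Lemma~\ref{lem:prune} and (e), at least $\alpha n/16$ real rows of $\cI$ have $|\ell(z_s)|\ge\theta$. Fact~\ref{fact:norms} and $\|\ell\|\le2R_2$ give $\|\ell\|\lesssim\theta\lesssim1$. Hence
\[
\frac1n\sum_{s\in\cI}\ell(z_s)\tanh\frac{\ell(z_s)}2\ \ge\ \frac\alpha{16}\cdot\frac{\theta^2}{2+\theta}\ \gtrsim\ \|\ell\|^2 .
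\]
For $C$ large, the error in \eqref{eq:err} is at most half of this lower bound. This proves both claims on $\bar G$, with a value of $\lambda$ that does not depend on $C$.

\emph{The noise.} Here we do not condition on typicality. Let $F$ be the event that \texttt{Impute} returns a solution that satisfies \eqref{eq:features}. The event $F$, the set $\cI$ and the vectors $\hat z_s$ are all determined by the pairs $(z_s,A_s)$, because \texttt{Prune} and \texttt{Impute} do not use the labels. Given these pairs, the variables $\sigma_s-\psi_s'$ are independent and centered, with variance at most $1$. Therefore
\[
\E\big[1_F\,\|G[\sigma-\psi']\|^2\big]\le\E\Big[\frac{1_F}{n^2}\sum_{s\in\cI}\|\Phi(\hat z_s)\|^2\Big]\lesssim\frac{d^2}{n}.
\]
By Markov's inequality, except with probability $2\delta$ we have both
\[
1_F\,\|G[\sigma-\psi']\|\lesssim\frac d{\sqrt{n\delta}}\qquad\text{and}\qquad\|\psi'-\psi\|_{n,4}^4\le\frac{32\zeta}\delta .
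\]
For a typical batch, $F$ and \eqref{eq:Gw} hold, and the bound on $\xi$ follows. The total failure probability is at most $5\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:K}, there is $\eps'=\alpha^{O(1)}\eps$ such that $\|f_T-f^*\|\le\eps'$ implies \eqref{eq:goal}. For a large absolute constant $a$, set
\[
T=\big\lceil2\lambda^{-4}\log(2R_2/\eps')\big\rceil\lesssim\log(1/\eps),\qquad
\delta=\frac1{500(T+1)},\qquad
n=\Big\lceil\frac{\alpha^{-a}d^2(\eps^{-2}+\log d)}{\delta}\Big\rceil .
\]
Each call uses a fresh batch. So with probability at least $1-3\delta-5T\delta\ge99\%$, the conclusion of Lemma~\ref{lem:init} holds, and that of Lemma~\ref{lem:step} holds in every step.

We have $d/\sqrt{n\delta}\le\alpha^{a/2}\eps$ and $(\zeta/\delta)^{1/4}\lesssim\alpha^{C/4}\eps$. For $a$ and $C$ large, every step therefore has $\|\xi\|\le\lambda^4\eps'/8$. We compute each projection to within $\lambda^4\eps'/8$.

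Let $\ell_t=f^*-f_t$. In the step from $f_t$, Lemma~\ref{lem:step} gives
\[
\|\ell_t-\lambda^3\bar G\|^2\le(1-2\lambda^4+\lambda^4)\|\ell_t\|^2 .
\]
Projection onto $\cK$ does not increase the distance to $f^*\in\cK$. Hence
\[
\|\ell_{t+1}\|\le(1-\lambda^4/2)\|\ell_t\|+\lambda^4\eps'/4 .
\]
Since $\|\ell_0\|\le R_2$, we get $\|\ell_T\|\le e^{-\lambda^4T/2}R_2+\eps'/2\le\eps'$.

The algorithm uses $(T+1)n\lesssim d^2(\eps^{-2}+\log d)\log^2(1/\eps)$ observations and oracle calls in total. Its running time is polynomial by Lemmas~\ref{lem:impute} and \ref{lem:K}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
We assemble marginal estimates as in \cite{BDGW25}. If there is only one block, Theorem~\ref{thm:main} applies directly. Otherwise let $U$ be a union of two blocks. The pattern on $U$ depends only on $y_U$, and $\kappa(\Sigma^*_{UU})\le\kappa$. So Theorem~\ref{thm:main} applies in dimension $|U|\le2b$, with $\min\{m,|U|\}$ in place of $m$.

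For each $U$, run it $O(\log d)$ times with accuracy $\eps_1=\eps/(\kappa d)$ and take entrywise medians. With probability $99\%$, this gives $|\hat\mu_i-\mu_i^*|\le\eps_1(\Sigma^*_{ii})^{1/2}$ and $|\hat\Sigma_{ij}-\Sigma^*_{ij}|\le\eps_1(\Sigma^*_{ii}\Sigma^*_{jj})^{1/2}$ for all $i,j$. Since $\|\Sigma^{*-1/2}\diag(\Sigma^*)^{1/2}\|^2\le\kappa$, the two errors in \eqref{eq:goal} are at most $\sqrt{\kappa d}\,\eps_1$ and $\kappa d\,\eps_1$.
\end{proof}

\section{DEFERRED PROOFS FROM SECTION \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Under $D_a$, the first $d-1$ coordinates are Gaussian with mean $(a/d)\one$ and inverse covariance $I+\one\one^\top$. So each of them has conditional variance $1/2$ given the other $d-2$.

Move this mean to $-(a/d)\one$ one coordinate at a time. In step $i$, the old and new laws have the same marginal on the other $d-2$ coordinates. Their conditional laws of coordinate $i$ have variance $1/2$ and means that differ by $2a/d$, so they are at TV distance at most $2a/d$. Couple the two laws by keeping the other coordinates fixed and using the standard maximal coupling for coordinate $i$.

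Compose these $d-1$ couplings, and define the last coordinates so that the sums are $a$ and $-a$. The expected number of differing coordinates is at most $1+2a$. Both $D_a$ and $D_{-a}$ are exchangeable, so we may apply the same uniformly random permutation to both vectors. This gives the bound for each $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purify}]
We use the extreme point method of \cite{Lin66,GKRS91}. Let $p_\pm$ be the densities and let $g=p_+-p_-$. Consider all families $(\pi_A)_{A\subsetneq[d]}$ in $L^\infty(\R^d)$ such that $\pi_A\ge0$, $\sum_A\pi_A=1$, and, for each $A$ and each bounded Borel function $\varphi$,
\[
\int\pi_A(y)\,\varphi(y_A)\,g(y)\,dy=0,\qquad\int\pi_A(y)\,p_+(y)\,dy=\Pr_{y\sim P_+}[\obs_0(y)=A].
\]
The first condition says that the model $\pi$ gives $P_+$ and $P_-$ the same observed law. The second fixes the law of the pattern. These families form a convex, weak-$*$ compact set that contains $\obs_0$. By the Krein--Milman theorem, it has an extreme point $\pi$. It suffices to show that $\pi$ is $\{0,1\}$-valued almost everywhere.

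First we note that every bounded Borel set $E$ of positive measure supports a nonzero bounded function whose integral along every axis-parallel line is zero. Indeed, translation is continuous in $L^1$, so $\bigcap_{e\in\{0,1\}^d}(E-te)$ has positive measure for small $t>0$. Let $F$ be a subset of it of positive measure that lies in a half-open cube of side $t$. The sets $F+te$ are disjoint subsets of $E$. The function $\sum_e(-1)^{e_1+\dots+e_d}1_{F+te}$ has the required property, because along a line in direction $i$ the terms that differ only in $e_i$ cancel.

Now suppose $\pi$ is not $\{0,1\}$-valued almost everywhere. Then there are $A\ne A'$, $\theta>0$ and a bounded set $E$ of positive measure on which $\pi_A$, $\pi_{A'}$ and $|g|$ are all at least $\theta$. Apply the construction above to two disjoint parts of $E$. A nontrivial linear combination $h$ of the two resulting functions satisfies $\int hp_+/g=0$, and we can scale it so that $|h/g|\le\theta$.

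Replace $(\pi_A,\pi_{A'})$ by $(\pi_A\pm h/g,\ \pi_{A'}\mp h/g)$. We have $\int h(y)\varphi(y_A)\,dy=0$, by integrating first along a coordinate outside $A$, and likewise for $A'$. So both choices of sign satisfy all the constraints. This contradicts the extremality of $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the parameters in \eqref{eq:hard}. Since $\diag(\Sigma)\preceq I\preceq\kappa\Sigma$, we have $\kappa(\Sigma)\le\kappa$. The density ratio is $p_+/p_-=e^{4X/r}$, so
\[
\Delta:=\tv(P_+,P_-)=\Pr[|\gauss(0,1)|\le2]>0.95 .
\]
Write $P_+-P_-=\Delta(\nu_+-\nu_-)$, where $\nu_+$ and $\nu_-$ are probability measures on $\{X>0\}$ and $\{X<0\}$. They are mirror images of each other. Under either of them, the conditional law given $X=a$ is $D_a$.

\emph{The mechanism.} Draw $a$ from the law of $X$ under $\nu_+$, and then draw $(y,y')$ as in Lemma~\ref{lem:coupling}. This is a coupling of $\nu_+$ and $\nu_-$. Define a randomized model $\obs_0$ as follows. If the input $x$ has a positive sum, draw $y'$ conditionally on $y=x$. If it has a negative sum, draw $y$ conditionally on $y'=x$. In both cases, reveal $A=\{i:y_i=y_i'\}$. This defines $\obs_0$ almost everywhere, and on the remaining null set we reveal nothing. The sums of $y$ and $y'$ differ, so $A\ne[d]$.

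Since $(A,y_A)=(A,y_A')$, we have $\nu_+^{\obs_0}=\nu_-^{\obs_0}$. By linearity, $P_+^{\obs_0}=P_-^{\obs_0}$.

\emph{The amount hidden.} Under $P_\pm$, the conditional law given $X=a$ is again $D_a$. So for almost every $a$,
\begin{equation}\label{eq:hide}
\Pr[i\notin\obs_0(y)\mid X=a]\le\frac{1+2|a|}{d}.
\end{equation}
Since $\E|X|\le\sqrt5\,r$ and $r/d=1/\sqrt{\kappa d}$, this proves (i).

For (ii), choose $w$ with $\Pr[|X|\le w]=3\alpha/2$. The interval $[-4r,4r]$ has probability more than $3/4$, and the density of $X$ is $\Omega(1/r)$ on it. Hence $w=O(\alpha r)$. For $|H|\le m$, \eqref{eq:hide} and a union bound give
\[
\Pr[H\subseteq\obs_0(y)]\ge\frac{3\alpha}2\Big(1-\frac{m(1+2w)}{d}\Big).
\]
This is at least $\alpha$ when $m\le c\min\{d,\sqrt{\kappa d}/\alpha\}$ and $c$ is small.

Properties (i) and (ii) depend only on the law of the pattern. Lemma~\ref{lem:purify} therefore gives a deterministic model with all the stated properties.
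\end{proof}

\end{document}
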